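# Crossover, Novelty and the Black-Box Complexity of the Longest Common Subsequence Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulated Annealing and a large class of evolutionary algorithms need exponential time on simple instances of the Longest Common Subsequence Problem. It has been asked whether any heuristic not tailored to the problem does better. We show that one does, with the same coding and any of the same three fitness functions. A genetic algorithm with multi-parent crossover and selection by novelty solves every instance with $m$ strings of length at most $N$ exactly, in $N^{O(m^2)}$ expected fitness evaluations. This is polynomial for fixed $m$, over every alphabet. The algorithm never sees the strings.

For two of the three fitness functions, the order of the exponent is optimal among all black-box algorithms. For $4\le m\le N^{1/4}$ and alphabets with $m^2$ letters, their black-box complexity is $N^{\Theta(m^2)}$, although dynamic programming takes only time $O(mN^m)$. For the third fitness function we prove a weaker lower bound, with an exponent logarithmic in $m$. For two strings, a second algorithm needs only $O(N^3)$ evaluations.

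**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Run Time Analysis, Black-Box Complexity, Crossover, Longest Common Subsequence Problem

## 1. INTRODUCTION

A general search heuristic learns about its input only through fitness values. When it fails on a problem that has an efficient algorithm, there are two possible explanations. The heuristic may use these values badly, or the values may reveal too little. An analysis of one heuristic cannot tell these explanations apart.

The Longest Common Subsequence Problem is a case in point. Julstrom and Hinkemeyer [9] reported good experimental results for an evolutionary algorithm with a binary coding and a fitness function $f_{\text{jh}}$. Jansen and Weyland [8] added two fitness functions, $f_{\max}$ and $f_{\text{lcs}}$, and proved that many evolutionary algorithms cannot even find $(2-\varepsilon)$-approximations efficiently. Weyland [14] took up the question of whether another problem-independent heuristic performs better, on the hard instances or on the problem in general. He found that Simulated Annealing does not.

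We answer the general form of this question. Let $m$ be the number of strings and $N$ their maximal length.

- A genetic algorithm finds an optimal solution within $(N+2)^{40m^2}$ expected evaluations of any of the three functions (Theorem 1). It uses a fitness value only to decide whether a search point is feasible.
- For $f_{\max}$ and $f_{\text{lcs}}$ and fixed $m\ge4$, every black-box algorithm needs $\Omega(N^{m(m-3)/8})$ evaluations on some instance with at most $m^2$ different letters (Theorem 2).

So the known exponential bounds are due to the heuristics. But for fixed $m\geq 12$, these two fitness functions also force every heuristic to be asymptotically slower than dynamic programming in the worst case.

The closest positive results we know are those of Doerr et al. [4] and Nikfarjam et al. [13] on evolutionary algorithms that simulate dynamic programming. There the designer supplies the states of the dynamic program, through the representation or the behaviour space. Our algorithm has to discover them. Algorithms that reconstruct a string from subsequence queries (see [2]) may ask about arbitrary words. Here only subsequences of another unknown string can be queried, and the answers for the different strings are merged.

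Our algorithm borrows multi-parent crossover [6], selection by novelty [10], and the rows and columns of Angluin's observation tables [3]. Angluin's method needs a teacher who supplies counterexamples, because automata can contain combination locks [12]. Our main step shows that, for finding a longest common subsequence, crossover with $O(m)$ parents can replace the teacher. Our lower bounds use the black-box model and the needle argument of Droste, Jansen and Wegener [5].

Section 2 defines the algorithm and derives properties that hold for every objective function. Section 3 introduces the problem. Section 4 proves the two main bounds, and Section 5 treats two strings and the function $f_{\text{jh}}$.

## 2. THE GENETIC ALGORITHM AND ITS POPULATIONS

Let $g:\{0,1\}^n\to\mathbb R$, $n\ge1$, be a function to be maximized. We write $|x|_1$ for the number of ones in $x$. A *cut* is a number $i\in\{0,\dots,n\}$. It splits $x$ into the prefix $x_{\le i}$ and the suffix $x_{>i}$. We put $x_{<i}=x_{\le i-1}$.

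Let $P$ be a population of bit strings. A *$k$-splice* is obtained by dividing the positions into $k$ intervals, possibly empty, and copying each interval from some member of $P$.

We describe a bit string by how it behaves under one-point crossover with the population. Its *row* and *column* at cut $i$ are the vectors

$$\rho_i(x)=\big(g(x_{\le i}\,y_{>i})\big)_{y\in P},\qquad \kappa_i(x)=\big(g(y_{\le i}\,x_{>i})\big)_{y\in P}.$$

Its *signature* at cuts $i\le j$ is

$$\sigma_{ij}(x)=\big(\rho_i(x),\ \kappa_i(x),\ \rho_j(x),\ \kappa_j(x),\ x_{i+1}+\dots+x_j\big).$$

We call $x$ *novel* if there are cuts $i\le j$ such that $\sigma_{ij}(x)\ne\sigma_{ij}(y)$ for all $y\in P$.

**Definition 1. Novelty GA**

1. Set $P:=\{0^n,1^n\}$ and evaluate both strings.
2. Choose $k\ge1$ with probability $2^{-k}$.
3. Choose $k-1$ cuts and $k$ parents from $P$, independently and uniformly. Sort the cuts and form the resulting $k$-splice $z$.
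4. If $z$ is novel, add it to $P$.
5. Go to step 2.

The algorithm has no parameter other than $n$. Copying an interval from $0^n$ or $1^n$ plays the role of mutation.

We call $P$ *$k$-closed* if it contains $0^n$ and $1^n$ and no $k$-splice is novel. For the rest of this section, $P$ is 3-closed. We show that such a population defines a prediction of $g$ on the whole search space. The prediction is used only in the analysis.

Let $R_i$ and $K_i$ be the sets of rows and columns of members of $P$ at cut $i$. For $a,b\in P$, the value $g(a_{\le i}b_{>i})$ is both the $b$-entry of $\rho_i(a)$ and the $a$-entry of $\kappa_i(b)$. It is therefore unchanged if we replace $a$ by a member with the same row, or $b$ by a member with the same column. We denote it by $\langle\rho_i(a),\kappa_i(b)\rangle_i$.

**LEMMA 1.** *For $1\le i\le n$ and $\beta\in\{0,1\}$ there are maps $\varphi_i^\beta:R_{i-1}\to R_i$ and $\psi_i^\beta:K_i\to K_{i-1}$ with*

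$$\langle\varphi_i^\beta(\rho),\kappa\rangle_i=\langle\rho,\psi_i^\beta(\kappa)\rangle_{i-1}\tag{1}$$

*for all $\rho\in R_{i-1}$ and $\kappa\in K_i$, such that every $x$ that is not novel satisfies*

$$\rho_i(x)=\varphi_i^{x_i}(\rho_{i-1}(x)),\qquad \kappa_{i-1}(x)=\psi_i^{x_i}(\kappa_i(x)).\tag{2}$$

PROOF. For $a,b\in P$ put $T(a,b)=g(a_{<i}\,\beta\,b_{>i})$. The strings $a_{<i}\beta^{n-i+1}$ and $\beta^ib_{>i}$ are 2-splices, so they are not novel. Hence $\rho'=\rho_i(a_{<i}\beta^{n-i+1})$ lies in $R_i$, and $\kappa'=\kappa_{i-1}(\beta^ib_{>i})$ lies in $K_{i-1}$. The $b$-entry of $\rho'$ and the $a$-entry of $\kappa'$ both equal $T(a,b)$. Thus

$$\langle\rho',\kappa_i(b)\rangle_i=T(a,b)=\langle\rho_{i-1}(a),\kappa'\rangle_{i-1}.$$

So $T(a,b)$ depends on $a$ only through $\rho_{i-1}(a)$, and on $b$ only through $\kappa_i(b)$. The maps $\varphi_i^\beta(\rho_{i-1}(a)):=\rho'$ and $\psi_i^\beta(\kappa_i(b)):=\kappa'$ are therefore well defined and satisfy (1).

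Members of $P$ satisfy (2) by construction. If $x$ is not novel, some member has the same signature at the cuts $i-1,i$, and hence also the same $i$-th bit. So $x$ satisfies (2) as well. □

The sets $R_0$ and $K_n$ have one element each. For an arbitrary $x$, start from these elements and define the *predicted* rows $\hat\rho_i(x)$ and columns $\hat\kappa_i(x)$ by the recursions (2). Then $\hat\rho_i(x)$ depends only on $x_{\le i}$, and $\hat\kappa_i(x)$ only on $x_{>i}$. By (1), the *predicted value*

$$\hat g(x)=\langle\hat\rho_i(x),\hat\kappa_i(x)\rangle_i$$

does not depend on $i$. Lemma 1 and the choice $i=n$ give two facts.

- **(A)** If $x$ is not novel, its predicted rows, columns and value are the true ones.
- **(B)** For every $x$ there is an $a\in P$ with $g(a)=\hat g(x)$.

**LEMMA 2.** *For every $x$ and all cuts $i\le j$ there is a $y\in P$ with the following property. Overwriting positions $i+1,\dots,j$ of $x$ by those of $y$ changes neither $|x|_1$ nor any predicted row or column at a cut $\le i$ or $\ge j$. In particular, it preserves $\hat g(x)$.*

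PROOF. Let $\hat\sigma_{ij}(x)$ be the signature formed from predicted rows and columns. It suffices to find $y\in P$ with $\sigma_{ij}(y)=\hat\sigma_{ij}(x)$. Indeed, by (2) the bits of such a $y$ carry $\hat\rho_i(x)$ to $\hat\rho_j(x)$, and $\hat\kappa_j(x)$ to $\hat\kappa_i(x)$. Since $P$ is 3-closed, it even suffices to find a 3-splice $z$ with this signature.

We use induction on $j$. Choose $b\in P$ with $\kappa_j(b)=\hat\kappa_j(x)$. If $j=i$, choose $a\in P$ with $\rho_i(a)=\hat\rho_i(x)$ and take $z=a_{\le i}b_{>i}$.

If $j>i$, choose $a\in P$ with $\sigma_{i,j-1}(a)=\hat\sigma_{i,j-1}(x)$ and take $z=a_{<j}\,x_j\,b_{>j}$. Then $\rho_i(z)$, $\kappa_j(z)$ and the number of ones between the cuts are as required. Since $z$ is not novel, (2) gives

$$\rho_j(z)=\hat\rho_j(x),\qquad \kappa_{j-1}(z)=\hat\kappa_{j-1}(x)=\kappa_{j-1}(a).$$

As $z$ and $a$ agree before position $j$, further use of (2) gives $\kappa_i(z)=\kappa_i(a)=\hat\kappa_i(x)$. □

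## 3. THE LONGEST COMMON SUBSEQUENCE PROBLEM

We write $w\sqsubseteq B$, and say that $B$ *accepts* $w$, if $w$ is a subsequence of $B$. Otherwise $B$ *rejects* $w$. An instance consists of $m\ge2$ strings $A_1,\dots,A_m$ of length at most $N$, where $A_1$ is a shortest one and $n=|A_1|\geq 1$. The task is to find a longest word accepted by all of them.

We use the coding of [9, 8, 14]. A search point $x\in\{0,1\}^n$ represents the word $c(x)$ formed by the letters of $A_1$ at the positions of its ones. We also apply $c$ to prefixes and suffixes of $x$, which keep their positions. We call $x$ *feasible* if $c(x)$ is a common subsequence, and *optimal* if it is a longest one.

**Definition 2. Fitness functions**

Let $k(x)$ be the number of input strings that accept $c(x)$. Let $s(x)=|x|_1+30k(x)$, increased by 50 if $x=1^n$. Then

$$f_{\text{jh}}(x)=\begin{cases}3000\,s(x)&\text{if }k(x)=m,\\-1000\,s(x)\,(m-k(x))&\text{otherwise.}\end{cases}$$

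Let $\text{gain}(x)$ be the length of the longest prefix of $c(x)$ that is a common subsequence. Let $\text{gain}'(x)$ be the minimum over $i$ of the length of a longest common subsequence of $c(x)$ and $A_i$. Then

$$f_{\max}(x)=2\,\text{gain}(x)-|x|_1,\qquad f_{\text{lcs}}(x)=2\,\text{gain}'(x)-|x|_1.$$

Feasibility is equivalent to each of the conditions $f_{\text{jh}}(x)>0$, $f_{\max}(x)=|x|_1$ and $f_{\text{lcs}}(x)=|x|_1$. So one evaluation of any of the three functions yields

$$g(x)=\begin{cases}|x|_1&\text{if $x$ is feasible,}\\-1&\text{otherwise.}\end{cases}$$

Our algorithms are run on this $g$. Our lower bounds allow the full fitness value to be used.

A *black-box algorithm* is any randomised algorithm that knows $n$, $m$ and $N$ and accesses the instance only by evaluating the fitness function. Its *optimization time* is the number of evaluations until it first evaluates an optimal search point. The *black-box complexity* is the least worst-case expected optimization time of such an algorithm [5].

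For a word $w$, let $\lambda_B(w)$ and $\lambda'_B(w)$ be the lengths of the shortest prefix and the shortest suffix of $B$ that accept $w$. Both are $\infty$ if $B$ rejects $w$. Then

$$ww'\sqsubseteq B\iff\lambda_B(w)+\lambda'_B(w')\le|B|.\tag{3}$$

## 4. PERFORMANCE BOUNDS

We start with the upper bound. The idea is that a minimal feasible point with a wrong prediction owes its acceptance by each input string to just two of its letters. Everything else can be replaced by material from the population.

**LEMMA 3.** *Every $(8m-5)$-closed population contains an optimal search point.*

PROOF. By (B) it suffices to prove $\hat g(x)=|x|_1$ for every feasible $x$. We use induction on $\ell=|x|_1$. The case $\ell=0$ follows from (A). Let $\ell\ge1$, and let $q_1<\dots<q_\ell$ be the positions of the ones of $x$.

For $1\le t\le\ell$, let $\mathcal Z_t$ be the set of all $(4m-3)$-splices $z$ with

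$$\hat\rho_{q_t-1}(z)=\hat\rho_{q_t-1}(x)\quad\text{and}\quad\hat\kappa_{q_t}(z)=\hat\kappa_{q_t}(x).$$

For $z,z'\in\mathcal Z_t$, the string $z_{<q_t}\,0\,z'_{>q_t}$ has the same predicted value as $x$ with bit $q_t$ cleared. By induction this value is $\ell-1\ge0$. The string is an $(8m-5)$-splice, so its prediction is correct by (A). Therefore

$$z_{<q_t}\,0\,z'_{>q_t}\ \text{ is feasible for all }z,z'\in\mathcal Z_t.\tag{4}$$

Fix $B\in\{A_2,\dots,A_m\}$ and an embedding of $c(x)$ into $B$ at positions $e_1<\dots<e_\ell$. Call an index $t$

- *left* if, for all $z\in\mathcal Z_t$, the word $c(z_{<q_t})$ embeds into $B$ strictly before $e_t$;
- *right* if, for all $z\in\mathcal Z_t$, the word $c(z_{>q_t})$ embeds into $B$ strictly after $e_t$.

Every $t$ is left or right. Otherwise there are $z,z'\in\mathcal Z_t$ with $\lambda_B(c(z_{<q_t}))\ge e_t$ and $\lambda'_B(c(z'_{>q_t}))\ge|B|-e_t+1$, which contradicts (3) and (4).

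Declare $0$ to be left and $\ell+1$ to be right, and put $q_0=0$ and $q_{\ell+1}=n+1$. Let $t$ be the largest left index in $\{0,\dots,\ell\}$. Then $t+1$ is right. We call $[q_t,q_{t+1}]\cap[1,n]$ the *window* of $B$. On this window $x$ has the form $10\cdots01$, except that the first one is missing if $t=0$ and the last one is missing if $t=\ell$.

Choose a window in this way for each of $A_2,\dots,A_m$. The positions outside all windows form at most $m$ intervals. Overwrite these one after another using Lemma 2, and call the result $x^*$. Each window consists of at most three pieces of $0^n$ and $1^n$, so $x^*$ is a splice with at most $m+3(m-1)=4m-3$ pieces. Moreover, $|x^*|_1=\ell$ and $\hat g(x^*)=\hat g(x)$. The predicted rows and columns are preserved at both cuts adjacent to any window position. Hence $x^*\in\mathcal Z_t$ whenever $q_t$ lies in a window.

We claim that $x^*$ is feasible. If the window of $B$ is given by $t$, then

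$$c(x^*)=c(x^*_{<q_t})\cdot A_1[q_t]\cdot A_1[q_{t+1}]\cdot c(x^*_{>q_{t+1}}).$$

Here the first two factors are omitted if $t=0$, and the last two if $t=\ell$. The first factor embeds before $e_t$ because $t$ is left. The two letters embed at $e_t$ and $e_{t+1}$. The last factor embeds after $e_{t+1}$ because $t+1$ is right. So every $B$ accepts $c(x^*)$.

Finally, $x^*$ is not novel, and (A) gives $\hat g(x)=\hat g(x^*)=g(x^*)=\ell$. □

**THEOREM 1.** *On every instance with $m\ge2$ strings of length at most $N$, over any alphabet, the Novelty GA has expected optimization time at most $(N+2)^{40m^2}$. This holds whether $g$ is obtained from $f_{\text{jh}}$, $f_{\max}$ or $f_{\text{lcs}}$.*

PROOF. Put $Q=N+2$. The *type* of $x$ at cuts $i\le j$ consists of

- the cuts $i$ and $j$;
- the numbers of ones in the three parts of $x$ that they define;
- the values $\lambda_B(c(x_{\le i}))$, $\lambda_B(c(x_{\le j}))$, $\lambda'_B(c(x_{>i}))$ and $\lambda'_B(c(x_{>j}))$ for $B=A_2,\dots,A_m$.

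There are at most $Q^{5+4(m-1)}=Q^{4m+1}$ types. By (3), equal types give equal signatures with respect to every population. So each new member has a type that no earlier member has, and $|P|\le Q^{4m+1}$ throughout.

As long as $P$ contains no optimal point, Lemma 3 provides a novel $k$-splice for $k=8m-5$. One iteration creates it with probability at least

$$\big(2(n+1)|P|\big)^{-k}\ge Q^{-(4m+3)(8m-5)}.$$

The novelty test needs only the one-point crossovers within $P\cup\{z\}$. These take at most $(n+1)(|P|+1)^2\le Q^{8m+5}$ evaluations. We multiply the number of insertions, the expected waiting time for an insertion and the cost of an iteration. The product is at most $Q^{32m^2+16m-9}$, which leaves room for the two initial evaluations within $Q^{40m^2}$. □

For fixed $m$, the expected computation time is polynomial as well.

We turn to the lower bound. It rests on the following form of the needle argument [5].

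**LEMMA 4.** *Consider $H\ge2$ instances with the same $A_1$, indexed by distinct words $h$ of equal length, where $h$ is the only longest common subsequence of instance $h$. Suppose that, for each $x$, the value $f(x)$ is the same on all instances whose $h$ is not a prefix of $c(x)$. Then every black-box algorithm using $f$ has expected optimization time at least $H/2$ on one of them.*

PROOF. Fix the random choices of the algorithm and answer each query with the common value. Each $c(x)$ has at most one $h$ as a prefix. So for all but at most $t$ instances, the first $t$ answers are correct and none of these queries is optimal. For a uniformly random $h$, the success probability within $t$ evaluations is therefore at most $t/H$. The expected time is at least $\sum_{t=0}^{H-1}(1-t/H)\ge H/2$. □

We also need a disjunction of strings. Gadgets with this purpose are common in hardness proofs for the problem, for example in [1]. Let $U^1,\dots,U^r$ be strings of length $u$ over disjoint alphabets, and let $V^i$ be a string over the alphabet of $U^i$. These superscripts are block indices. Put

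$$O_1=V^1,\qquad O_i=O_{i-1}\;U^i\;U^1\cdots U^{i-1}\;V^i,\qquad \mathrm{OR}(V^1,\dots,V^r)=O_r.$$

The length of $O_r$ is at most $r^2u+\sum_i|V^i|$.

**LEMMA 5.** *Let $w^i\sqsubseteq U^i$ for all $i$. Then $\mathrm{OR}(V^1,\dots,V^r)$ accepts $w^1\cdots w^r$ if and only if $w^i\sqsubseteq V^i$ for some $i$.*

PROOF. We use induction. If $O_{i-1}$ accepts $w^1\cdots w^{i-1}$, then $w^i$ fits into the following $U^i$. Otherwise the leftmost embedding of $w^1\cdots w^{i-1}$ into $O_i$ ends inside the displayed factor $U^1\cdots U^{i-1}$. In that case $O_i$ accepts $w^1\cdots w^i$ exactly if $w^i\sqsubseteq V^i$. □

In the next proof about half of the input strings are locks, each hiding about $m/2$ numbers. The others mask the queries that would reveal these numbers separately.

**THEOREM 2.** *Let $m\ge4$ and $N\ge2m^3$. For every black-box algorithm using $f_{\max}$ or $f_{\text{lcs}}$, there is an instance with $m$ strings of length $N$ and at most $m^2$ different letters on which its expected optimization time is at least*

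$$\frac12\left(\frac{N}{2m^3}\right)^{m(m-3)/8}.$$

PROOF. Put $p=\lfloor m/2\rfloor-1$, $r=\lceil m/2\rceil$ and $M=\lfloor\sqrt{N/(2m^3)}\rfloor$. Then $m=1+p+r$ and $r>p\ge1$.

*One block.* We use the letters $X_1,\dots,X_p,Z,Y_p,\dots,Y_1$ and define

$$U_{p+1}=Z,\qquad U_t=X_t^M\,U_{t+1}\,Y_t^M\quad(1\le t\le p).$$

The *load* of a word at level $t$ is its total number of letters $X_t$ and $Y_t$. A word $w\sqsubseteq U_t$ is *admissible* if all its loads are at most $M$. Its length is then at most $L_t=(p-t+1)M+1$. An admissible word is *full* if its length is $L_t$, and *short* otherwise. The string $U_1$ has $(M+1)^p$ full subsequences.

The string

$$D_t=(Y_t\cdots Y_p\,Z\,X_p\cdots X_t)^{L_t-1}$$

accepts $w\sqsubseteq U_t$ exactly if $|w|<L_t$. The reason is that each repetition can host any one letter of $w$, but never two. The string $D_{p+1}$ is empty.

For strings $W_0,\dots,W_M$ over the letters of $U_{t+1}$, put

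$$\Phi_t(W_0,\dots,W_M)=W_0\,S\,W_1\,S\cdots S\,W_M,\qquad S=Y_t\,U_{t+1}\,X_t.$$

For $w=X_t^k\,w'\,Y_t^{k'}\sqsubseteq U_t$ with $w'\sqsubseteq U_{t+1}$, we have

$$w\sqsubseteq\Phi_t(W_0,\dots,W_M)\iff k+k'<M\ \text{ or }\ \big(k+k'=M\text{ and }w'\sqsubseteq W_k\big).\tag{5}$$

To see this, embed the letters $X_t$ leftmost and the letters $Y_t$ rightmost. If $k+k'>M$, they cross. If $k+k'=M$, exactly $W_k$ lies between them. If $k+k'<M$, a whole copy of $S$ lies between them.

By (5), the *checker*

$$C_t=X_1^M\cdots X_{t-1}^M\ \Phi_t(U_{t+1},\dots,U_{t+1})\ Y_{t-1}^M\cdots Y_1^M$$

accepts $w\sqsubseteq U_1$ exactly if its load at level $t$ is at most $M$.

Next we define the *lock* $G_1$ of a full word $v\sqsubseteq U_1$. Put $G_{p+1}=Z$ and $G_t=\Phi_t(W_0,\dots,W_M)$. Here $W_k=G_{t+1}$ if $k$ is the number of letters $X_t$ in $v$, and $W_k=D_{t+1}$ otherwise.

An admissible $w\sqsubseteq U_t$ is accepted by $G_t$ exactly if it is short or equals the part of $v$ within $U_t$. This is clear for $t=p+1$, and follows for smaller $t$ by induction from (5). If the load at level $t$ is below $M$, then $w$ is short and accepted. If it equals $M$, then $w$ is short exactly if $w'$ is. Both $D_{t+1}$ and $G_{t+1}$ accept all short $w'$. The only full $w'$ accepted is the corresponding part of $v$, and only $G_{t+1}$ accepts it.

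*The instances.* Take $r$ blocks with disjoint alphabets, and let $U^i$ and $C_t^i$ be the copies of $U_1$ and $C_t$ in block $i$. Choose $h=h^1\cdots h^r$, where each $h^i\sqsubseteq U^i$ is full. The input strings are

- $A_1=U^1\cdots U^r$;
- the $p$ *checker strings* $C_t^1\cdots C_t^r$ for $1\le t\le p$;
- for each $1\le j\le r$, the *lock string* $\mathrm{OR}(V^1,\dots,V^r)$, where $V^j$ is the lock of $h^j$ and every other $V^i$ is the copy of $D_1$ in block $i$.

Let $w=w^1\cdots w^r\sqsubseteq A_1$. The checker strings all accept $w$ exactly if every block is admissible. Suppose this holds. If some block is short, all lock strings accept $w$ by Lemma 5. If all blocks are full, lock string $j$ accepts $w$ exactly if $w^j=h^j$.

So the common subsequences are $h$ and the words whose blocks are all admissible but not all full. In particular, $h$ is the only longest one.

We have $|U_t|,|S|\le mM$ and $|D_t|\le m^2M/2$. Hence $|G_t|\le|G_{t+1}|+m^2M^2$, which gives $|G_1|\le m^3M^2/2$. Also $|C_t|\le4mM^2$. All input strings therefore have length at most $2m^3M^2\le N$.

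Pad $A_1$ to length $N$ with one new letter, and all other strings with a second new letter. This does not change the common subsequences. We use at most $r(2p+1)+2\le m^2$ letters.

*The fitness values.* The value $f_{\max}(x)$ is determined by $|x|_1$ and by which prefixes of $c(x)$ are common subsequences. So it satisfies the condition of Lemma 4.

For $f_{\text{lcs}}$, let $w$ be $c(x)$ without padding letters. The *defect* of an input string is the least number of letters that must be deleted from $w$ for that string to accept it. Then $\text{gain}'(x)$ is $|w|$ minus the largest defect. Let $E$ be the sum, over all blocks and levels, of the amounts by which the loads of $w$ exceed $M$.

If $E=0$, the largest defect is 0 when some block is short or $w=h$. Otherwise it is 1, since any deletion creates a short block.

If $E>0$, let $\Delta$ be the largest defect of a checker string. The defect of checker string $t$ is the total excess at level $t$, so $\Delta\ge E/p$. Some block has total excess at most $\lfloor E/r\rfloor$. Deleting this excess and at most one more letter makes that block short, and then all lock strings accept by Lemma 5. Since $\lfloor E/r\rfloor<E/p\le\Delta$ and $\Delta$ is an integer, their defects are at most $\Delta$. So the largest defect is $\Delta$, which does not depend on $h$.

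Thus Lemma 4 applies to both functions, with

$$H=(M+1)^{pr}\ge\big(N/(2m^3)\big)^{pr/2}.$$

The inequality $pr\ge m(m-3)/4$ completes the proof. □

If $4\le m\le N^{1/4}$, then $N/(2m^3)\ge N^{1/8}$ and $m(m-3)\ge m^2/4$. The two theorems therefore combine as follows.

**COROLLARY 1.** *Let $4\le m\le N^{1/4}$, and let the alphabet have at least $m^2$ letters. With $f_{\max}$ or $f_{\text{lcs}}$, the black-box complexity lies between $\frac12N^{m^2/256}$ and $(N+2)^{40m^2}$.*

## 5. FURTHER RESULTS

The hard instances of [14] consist of at most two strings. For two strings, one-point crossover and hill climbing give a much better bound than Theorem 1.

Call a suffix $v$ a *completion* of a prefix $u$ if $uv$ is feasible. Suppose that $u$ has length $i$ and has a completion. The procedure $\text{climb}(u)$ starts from $u0^{n-i}$ and visits the positions $n,n-1,\dots,i+1$ in this order. It sets each bit to 1 and undoes the change if the result is infeasible.

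**LEMMA 6.** *Let $m=2$ and $\text{climb}(u)=uv^*$. If $v^*$ is a completion of a prefix $u'$, then every completion of $u$ is a completion of $u'$.*

PROOF. Put $B=A_2$, and let $B'$ be $B$ without its first $\lambda_B(c(u))$ letters. Let $v$ be a completion of $u$. Let $s_q$ and $s_q^*$ be the values of $\lambda'_B$ on the words that $v$ and $v^*$ select at positions greater than $q$. We prove $s_q\le s_q^*$ by downward induction, starting from $s_n=s_n^*=0$.

The step from $q$ to $q-1$ is immediate if $v_q=0$. If $v_q=v_q^*=1$, both embeddings move to the nearest earlier occurrence of the same letter, which preserves their order. If $v_q=1$ and $v_q^*=0$, then $A_1[q]$ does not occur in $B'$ before its last $s_q^*$ letters. The occurrence used by $v$ lies in $B'$, so $s_{q-1}\le s_q^*=s_{q-1}^*$.

Hence $\lambda'_B(c(v))\le\lambda'_B(c(v^*))$, and (3) gives the claim. □

This lets us keep a best prefix for each number of ones, as in the dynamic program of Hunt and Szymanski [7], without seeing either string.

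**Definition 3. Crossover with hill climbing**

1. Set $x^0:=\text{climb}(\varepsilon)$, where $\varepsilon$ is the empty prefix, and $L:=0$.
2. For $i=1,\dots,n$:
   - Clear bit $i$ in $x^0,\dots,x^L$ and set $x^{L+1}:=0^n$.
   - For $\ell=L+1$ down to $1$, evaluate $z=x^{\ell-1}_{<i}\,1\,x^\ell_{>i}$. If $z$ is feasible, set $x^\ell:=\text{climb}(z_{\le i})$.
   - If $x^{L+1}$ was replaced, increase $L$ by one.
3. Evaluate and output $x^L$.

**THEOREM 3.** *For two strings over any alphabet, this algorithm outputs an optimal search point after $O(n^3)$ evaluations of any of the three fitness functions.*

PROOF. We show that two properties hold after round $i$.

- For $\ell\le L$ we have $x^\ell=\text{climb}(u^\ell)$, where $u^\ell$ has length $i$ and $\ell$ ones.
- If a prefix of length $i$ with $\ell$ ones has a completion $v$, then $\ell\le L$ and $v$ is a completion of $u^\ell$.

Both hold for $i=0$. In round $i$, the induction hypothesis leaves only the candidates $u^\ell0$ and $u^{\ell-1}1$ for the new prefix with $\ell$ ones. Clearing bit $i$ turns $x^\ell$ into $\text{climb}(u^\ell0)$.

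Let $1\le\ell\le L$. By (3), the sets of completions of the two candidates are nested. If $z$ is feasible, the second set contains the first by Lemma 6. Otherwise $x^\ell_{>i}$ lies only in the first set, which therefore contains the second. In both cases the algorithm keeps a candidate with the larger set.

For $\ell=0$ only the first candidate exists. For $\ell=L+1$ only the second exists, and it has a completion exactly if the zero suffix is one. This proves both properties.

For $i=n$ they show that $x^L$ is optimal. Round $i$ uses at most $i(n-i+1)$ evaluations. □

The function $f_{\text{jh}}$ reveals how many strings reject a word, so the proof of Theorem 2 does not apply to it. With more strings we can make this information cancel.

**THEOREM 4.** *Let $m\ge4$, $r=\lfloor\log_3(m-1)\rfloor$ and $N\ge8r^2$. Every black-box algorithm using $f_{\text{jh}}$ has expected optimization time at least $\frac12(N/(8r^2))^r$ on some instance with $m$ strings of length $N$ and at most $3r+2$ different letters.*

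PROOF. Take $r$ blocks as in Theorem 2, now with $p=1$ and $M=\lfloor N/(8r^2)\rfloor$. Use the same $A_1$ and checker string. Choose $h$ with all blocks full, and let $k_i$ be the number of letters $X_1$ in $h^i$.

For $J\subseteq\{0,\dots,M\}$, let $T_J=\Phi_1(W_0,\dots,W_M)$, where $W_k=Z$ if $k\in J$ and $W_k$ is empty otherwise. For $w\sqsubseteq A_1$, let $\alpha_i$, $\gamma_i$ and $\delta_i$ indicate that $w^i$ is inadmissible, is full, and equals $h^i$, respectively. By (5), we have three kinds of strings for block $i$.

| Kind | $J$ | Indicator that $T_J$ rejects $w^i$ |
|---|---|---|
| 1 | $\{0,\dots,M\}$ | $\alpha_i$ |
| 2 | $\{0,\dots,M\}\setminus\{k_i\}$ | $\alpha_i+\delta_i$ |
| 3 | $\{k_i\}$ | $\alpha_i+\gamma_i-\delta_i$ |

A *pattern* assigns a kind to each block. We add the OR of the corresponding strings to the instance in two cases: kind 1 occurs an even number of times and kind 3 occurs, or kind 1 occurs an odd number of times and kind 3 does not occur.

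By Lemma 5, the rejection indicator of an OR is the product of those of its parts. Group the patterns by the set $I$ of blocks of kind 1. The number of added strings that reject $w$ is then

$$\sum_{|I|\text{ even}}\ \prod_{i\in I}\alpha_i\prod_{i\notin I}(2\alpha_i+\gamma_i)\;-\;\sum_I(-1)^{|I|}\prod_{i\in I}\alpha_i\prod_{i\notin I}(\alpha_i+\delta_i).$$

The first sum does not depend on $h$. The second equals $\prod_i\delta_i$, which vanishes unless $w=h$. If all blocks are admissible, the whole expression is $\prod_i\gamma_i-\prod_i\delta_i$. So $h$ is again the only longest common subsequence.

The pattern using only kind 2 is omitted, so there are at most $3^r+1\le m$ strings. Add copies of the checker string to reach $m$. Since $|T_J|\le5M$ and $|U_1|\le3M$, all lengths are at most $8r^2M\le N$. Pad as before. A query containing a padding letter has $k(x)=1$ on every instance. Thus Lemma 4 applies with $H=(M+1)^r$. □

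Finally, Theorem 1 could not have been obtained by first learning all of $g$, even for $m=3$. Take $A_1=X_1Y_1\cdots X_rY_r$ and $A_2=Y_1X_1\cdots Y_rX_r$. Let $h$ contain one letter of each pair, and let $A_3$ be the OR of the $r$ letters not in $h$. It has length $O(n^2)$. By Lemma 5, the common subsequences are all subsequences of $A_1$ with at most one letter per pair, except $h$. Identifying $g$ from its values therefore takes $\Omega(2^{n/2})$ evaluations. This is why Lemma 3 proves the prediction correct only on feasible points.

## 6. CONCLUSIONS

For every fixed number of strings, a problem-independent genetic algorithm solves the Longest Common Subsequence Problem exactly in expected polynomial time. The coding and the fitness functions studied in [8, 14] are thus sufficient for polynomial-time optimization. For $f_{\max}$ and $f_{\text{lcs}}$, in the range of Corollary 1, the best possible exponent has order $m^2$, against $m$ for dynamic programming.

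The constants in our exponents are far apart, and the bound of Theorem 1 is too large to say anything about practical performance. For $f_{\text{jh}}$ we have only placed the order of the exponent between $\log m$ and $m^2$. We also do not know whether the quadratic exponent persists over a binary alphabet.

Both of our algorithms use the order of the bit positions, which Simulated Annealing with 1-bit mutation ignores. It remains open whether an unbiased algorithm in the sense of [11] can solve all instances with two strings in polynomially many evaluations of $g$.
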